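# The Minimax Cost of Privacy in Offline Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Wang showed that differential privacy adds only a lower-order term to the sub-optimality of offline reinforcement learning in tabular and linear MDPs. They left general function approximation open. We determine the cost of privacy for general model classes. Suppose there are $N$ candidate models, $n$ trajectories, $A$ actions and $H$ steps, the total reward is at most one, and the model-based concentrability is $C$. Put $E=\min\{H\log A,N\}$. Up to factors polylogarithmic in $n$ and $E$, the minimax sub-optimality under $\rho$-zCDP is

$$\min\Big\{1,\ \sqrt{\frac{C\log N}{n}}+\frac{CH\log N}{n}\sqrt{\frac E\rho}\Big\}.$$

Under pure $\epsilon$-DP, $\sqrt{E/\rho}$ is replaced by $E/\epsilon$. So privacy is a lower-order cost for every finite class, however large the state space. But the factor $E$ has no counterpart in private supervised learning, and it can make that cost exponential in $\log N$. There are classes on which one trajectory suffices without privacy, while order $\sqrt N$ trajectories are necessary even under approximate DP.

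## 1 Introduction

Offline reinforcement learning (RL) turns logged trajectories into a decision policy. When each trajectory is the record of one patient or customer, the policy should not disclose it. Qiao and Wang [1] gave differentially private (DP) offline RL algorithms for tabular and linear Markov decision processes (MDPs). Their bounds keep the non-private term of order $n^{-1/2}$ and add a privacy term of order $n^{-1}$. Does this remain true for general function classes, and how much data does privacy then require?

In supervised learning, any class of $N$ hypotheses can be learned privately from $O(\log N)$ examples [2]. Offline RL asks for more than an accurate fit. A pessimistic learner must also know which alternative models the data fail to rule out, and that depends on the private actions in the log. In tabular and linear MDPs, this information is carried by visit counts or a covariance matrix. A general class has no such summary. We show that releasing this uncertainty is the main cost of privacy, and we determine that cost.

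**Our contributions.**

- We give an algorithm, DP-CPPO, for any finite model class (Theorem 3.1). It competes with all covered policies at once, needs no knowledge of their coverage, and has no burn-in condition. Its leading term is variance-dependent and does not involve the privacy budget.
- We prove matching lower bounds (Theorem 4.1). Under model-based concentrability they are tight in every parameter up to logarithms, for pure DP, zCDP and approximate DP. Under density-ratio concentrability they are tight up to a further factor $H$ in the privacy term.
- We show that the $\log N$ principle of private learning fails exponentially in offline RL (Corollary 4.2). It is restored when the comparator belongs to a known small policy class (Proposition 4.3).

**Related work.** Besides [1], private offline learning has been studied with experts as the unit of privacy [3] and for preference data [4]. Online private RL has been studied for tabular MDPs [5, 6]. He and Zhou [7] treat general function approximation online, with regret growing as the $3/5$ power of the number of episodes. We know of no earlier minimax result for trajectory-level privacy in offline RL with general classes.

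Without privacy, pessimism over a version space is analyzed by Xie et al. [8] for value classes. Uehara and Sun [9] analyze it for model classes, in an algorithm called Constrained Pessimistic Policy Optimization (CPPO). Wang et al. [10] give its variance-dependent analysis. Our planning step is that of [9], and Lemma A.5 adapts the argument of [10].

**A remark on technical novelty.** Enlarging a likelihood confidence set to absorb privacy noise would put the privacy cost under a square root. To avoid this we use clipped pairwise tests, in the spirit of [11, 12].

We must then release $N$ distances with constant *relative* error. We follow the PREM scheme of Ghazi et al. [13], which runs private multiplicative weights [14], certifies part of the data, and recurses on the rest. Its polylogarithmic guarantee is for approximate DP and depends on the size of the data domain. We add two ideas.

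1. A whole decision list of violated queries is drawn by one exponential mechanism, and we show that the draw is locally optimal. This gives pure DP and zCDP.
2. The weights start from a privately chosen model. A compression argument then replaces the logarithm of the domain size by $H\log A$, even for infinite state spaces.

The lower bound embeds fingerprinting codes [15, 16] in an MDP and uses the derivative identity of [17].

## 2 Problem Setup

**Markov Decision Process.** The state space $\mathcal S$ is countable and there are $A\ge2$ actions. A trajectory is $z=(s_1,a_1,\dots,s_H,a_H)$. A model $M$ consists of kernels $P_h^M(\cdot\mid s,a)$ for $0\le h<H$. Here $P_0^M$ is the initial distribution, written as a transition out of a dummy pair $(s_0,a_0)$.

The rewards $r_h(s,a)\ge0$ are known. We assume that the total reward is at most one in every model, from every starting point and under every policy. Unknown rewards can be recorded in the next state, and per-step rewards in $[0,1]$ can be divided by $H$.

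Policies are Markov and may be randomized. We write $v_M^\pi$ for the value of $\pi$ in $M$. For the true model $M^\star$, we write $v^\pi$ for the value, $\mathbb E_\pi$ for expectation, $d_h^\pi$ for the state-action occupancy, and $\mathbb V^\pi\le1$ for the variance of the total reward.

**Offline setting and notation.** The dataset $D$ consists of $n\ge2$ independent trajectories of an unknown behavior policy $\mu$. We write $D(f)=\sum_{z\in D}f(z)$, and $\sigma(f)=\sum_z\sigma(z)f(z)$ for a measure $\sigma$. Sets are identified with their indicators, and $\log$ has base two.

### 2.1 Assumptions in offline RL

**Assumption 2.1 (Realizability).** $M^\star$ belongs to a known class $\mathcal M$ of size $N\ge2$.

For $\tau\in(0,1]$ and distributions $P,Q$ on $\mathcal S$, define, with $0/0=0$,

$$\psi_{P,Q}(s)=\operatorname{clip}_{[-1,1]}\frac{P(s)-Q(s)}{\tau\,(P(s)+Q(s))},\qquad \phi(P,Q)=(P-Q)(\psi_{P,Q})\in[0,2].$$

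At $\tau=1$, $\phi$ is within a constant factor of the squared Hellinger distance. As $\tau\to0$, it tends to $\|P-Q\|_1$. Let $\phi_h(M,M')$ be its value on the kernels of $M$ and $M'$ at $(s_h,a_h)$, and put

$$\Phi^\pi(M)=\mathbb E_\pi\sum_{h=0}^{H-1}\phi_h(M,M^\star).$$

**Definition 2.2 (Concentrability).** The *model-based concentrability* $C^\pi$ is the least $C$ such that $\Phi^\pi(M)\le C\,\Phi^\mu(M)$ for all $M\in\mathcal M$ and all $\tau$. The *density-ratio concentrability* is $C_\infty^\pi=\sup_{h,s,a}d_h^\pi(s,a)/d_h^\mu(s,a)$.

The first coefficient is a version of the one in [9]. Since $C^\pi\le C_\infty^\pi$, all our upper bounds also hold with $C^\pi_\infty$.

### 2.2 Differential Privacy in offline RL

Two datasets are neighbors if they differ in one trajectory. Let $Q,Q'$ be the output laws of an algorithm on two neighbors. The algorithm is $(\epsilon,\delta)$-DP [18] if always $Q(\cdot)\le e^\epsilon Q'(\cdot)+\delta$, and $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP [19] if the Rényi divergences always satisfy $D_\alpha(Q\|Q')\le\rho\alpha$ for all $\alpha>1$. Privacy must hold for all datasets, whether or not they come from $\mathcal M$.

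Throughout, $\epsilon,\rho\in(0,1]$, and

$$E=\min\{H\log A,\ N\},\qquad \Lambda=\begin{cases}E/\epsilon&\text{for }\epsilon\text{-DP},\\ \sqrt{E/\rho}&\text{for }\rho\text{-zCDP}.\end{cases}$$

The notation $O(\cdot)$ hides absolute constants. The notation $\widetilde O(\cdot)$ also hides powers of $\log(nE)$, and nothing else.

## 3 Results under general model classes: DP-CPPO (Algorithm 2)

**Private model-based components.** The algorithm selects two models. The first is the center of the confidence set. For $M,M'\in\mathcal M$ and a trajectory $z$, let $P_h,P_h'$ be their kernels at $(s_h,a_h)$, and let $f_h=\psi_{P_h,P_h'}$. Define

$$t_{M,M'}(z)=\sum_{h=0}^{H-1}\Big[\tfrac12(P_h+P'_h)(f_h)-f_h(s_{h+1})\Big],\qquad L_1(M)=\max_{M'}D(t_{M,M'}).$$

The second model supplies a reference measure on trajectories. Define

$$p_M(z)=\prod_{h=0}^{H-1}P_h^M(s_{h+1}\mid s_h,a_h),\qquad L_2(M)=\max_{M'}D(\{p_{M'}>n\,p_M\}).$$

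Then $\nu_M=A^{-H}p_M$ is the trajectory law of the uniform policy in $M$.

**Releasing counts with relative error.** Let $\mathcal B$ be a finite indexed family of sets. A *list* is a sequence $J=((B_1,y_1),\dots,(B_k,y_k))$ with $k\ge0$, $B_i\in\mathcal B$ and $y_i\in\{\pm1\}$. Let $g_J(z)=y_i$ for the first $i$ with $z\in B_i$, and $g_J(z)=0$ if there is none. The weights $\omega(J)=\frac12(4|\mathcal B|)^{-k}$ sum to one.

> **Algorithm 1: Relative-error release**
>
> **Input:** data $D$, probability measure $\nu$, family $\mathcal B$, parameters $K,T,\epsilon_0$.
>
> Set $D'\leftarrow D$ and $\widehat\sigma\leftarrow0$. Repeat the following phase $K$ times.
>
> 1. Set $\sigma_1\leftarrow\nu$.
> 2. For $t=1,\dots,T$, draw a list $J_t$ with probability proportional to $\omega(J)^2\exp(\epsilon_0u_t(J)/8)$, where
> $$u_t(J)=D'(2g_J-|g_J|)-\sigma_t(2^{g_J}-1).$$
> Set $Y_t\leftarrow\{g_{J_t}\ne0\}$ and $\sigma_{t+1}\leftarrow2^{g_{J_t}}\sigma_t$.
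> 3. Choose $t\in[T]$ by the $\epsilon_0$-DP exponential mechanism with loss $D'(Y_t)$.
> 4. Add to $\widehat\sigma$ the restriction of $\sigma_t$ to the complement of $Y_t$. Keep in $D'$ only the points in $Y_t$.
>
> **Output:** $\widehat\sigma$.

**Parameters.** For a failure probability $\beta\in(0,1)$, set

$$\iota=\ln\frac{8N}\beta,\quad K=\lceil\log n\rceil,\quad W=n^2A^H,\quad T=\lceil4\log(2nW)\rceil,\quad \beta_0=\frac\beta{24KT}.$$

Call the class *large* if $N>H\log A$, and *small* otherwise. The number of private steps is $R=K(T+1)+2$ for a large class and $R=N+1$ for a small class. Each step has budget $\epsilon_0=\epsilon/R$ for pure DP, or $\epsilon_0=\sqrt{2\rho/R}$ for zCDP. With $|\mathcal B|=KN$, let

$$\lambda_0=\frac8{\epsilon_0}\ln\frac{16|\mathcal B|^2T}{\beta_0},\qquad \lambda=\begin{cases}(2K+18)\lambda_0&\text{large class},\\ \iota/\epsilon_0&\text{small class},\end{cases}\qquad \tau=\frac{\iota}{H\lambda}.$$

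In all cases $\epsilon_0\le1$, $\tau\le1$, and $\iota/\epsilon_0\le\lambda=\widetilde O(\iota\Lambda)$.

> **Algorithm 2: DP-CPPO**
>
> 1. Choose $\widehat M$ by the $\epsilon_0$-DP exponential mechanism with loss $L_1$. For each $M$, let $q_M(z)=\frac1{2H}\sum_h\phi_h(M,\widehat M)\in[0,1]$.
> 2. If the class is small, set $\widetilde q_M=D(q_M)+\mathrm{Lap}(1/\epsilon_0)$, independently for each $M$.
> 3. If the class is large, choose $\widetilde M$ by the $\epsilon_0$-DP exponential mechanism with loss $L_2$. Run Algorithm 1 with $\nu=\nu_{\widetilde M}$ and the sets $B_{M,k}=\{q_M>2^{-k}\}$, for $M\in\mathcal M$ and $k\in[K]$. Set $\widetilde q_M=\sum_k2^{-k}\,\widehat\sigma(B_{M,k})$.
> 4. Let $\widehat{\mathcal M}=\{\widehat M\}\cup\{M:\widetilde q_M\le1300\lambda\}$.
> 5. Output $\widehat{\mathcal M}$ and $\widehat\pi\in\arg\max_\pi\min_{M\in\widehat{\mathcal M}}v_M^\pi$.

The maximum exists because the policies form a compact space in the product topology, on which each value is continuous.

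**Algorithmic design.** A list may correct very many small counts at once, yet one trajectory changes its score by at most four. If the sampled list touches few data points, the synthetic measure is already accurate on the untouched region. If it touches many, the weights make substantial progress. The second case can persist for only $O(H\log A+\log n)$ rounds, because the reference model already explains the states and only the actions remain to be learned.

**Main theorem.** The proof is in Appendix A.

**Theorem 3.1.** *DP-CPPO is $\epsilon$-DP or $\rho$-zCDP, according to the choice of $\epsilon_0$. Under Assumption 2.1, with probability at least $1-\beta$, we have $M^\star\in\widehat{\mathcal M}$ and, simultaneously for all policies $\pi$ with $C^\pi<\infty$,*

$$v^\pi-v^{\widehat\pi}\ \le\ \max_{M\in\widehat{\mathcal M}}|v_M^\pi-v^\pi|\ \le\ O\Big(\sqrt{\frac{C^\pi\,\mathbb V^\pi\,\iota}{n}}\Big)+\widetilde O\Big(\frac{C^\pi H\Lambda\,\iota}{n}\Big).\tag{1}$$

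**Comparison to non-private CPPO.** The first term has the form of the variance-dependent bound in [10], and privacy enters only the second. The set $\widehat{\mathcal M}$ does not depend on the rewards. One release therefore gives confidence intervals for the value of every policy under every normalized reward function.

**Comparison to DP-APVI and DP-VAPVI [1].** Those results require $n$ to exceed a threshold set by the smallest positive occupancy or the smallest covariance eigenvalue. Neither quantity appears in (1). Being a general bound, however, (1) does not recover their specialized dependence on the number of states or features.

**Remark 3.2 (Infinite classes).** Suppose only that each true kernel is within $\zeta=\beta/(nH)$ in $\ell_1$ of the corresponding kernel of some $M^\star\in\mathcal M$. Under any policy, the two trajectory laws are then within $H\zeta$ in total variation. Passing between them changes probabilities of data events by at most $\beta$, values and variances by $O(1/n)$, and the expectations defining $\Phi^\pi$ by $O(H/n)$. The proof therefore still bounds $v^\pi-v^{\widehat\pi}$ by the right side of (1), with $C_\infty^\pi$ in place of $C^\pi$ and with probability $1-2\beta$. So $N$ may be a covering number.

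## 4 Tightness of our results

In this section we also consider $(\epsilon,\delta)$-DP with $\delta\le1/n$, for which we set $\Lambda=\sqrt E/\epsilon$.

**Theorem 4.1.** *Let $H\ge4$ and $A,N,C\ge2$. Fix $n$ and any of the three privacy notions. There is a class of at most $N$ models with the following property. For every private algorithm there are $M^\star$, $\mu$ and an optimal policy $\pi^\star$ with $C^{\pi^\star}\le C$ such that*

$$\mathbb E\big[v^{\pi^\star}-v^{\widehat\pi}\big]\ \ge\ c\min\Big\{1,\ \sqrt{\frac{C\log N}n}+\frac{CH\Lambda\log N}{n\log(2E)}\Big\},\tag{2}$$

*where $c>0$ is an absolute constant. If we require $C_\infty^{\pi^\star}\le C$ instead, the same holds without the explicit factor $H$.*

Theorem 3.1 with $\beta=1/n$ matches (2), which gives the rates in the abstract. For approximate DP, taking $\rho=\epsilon^2/(16\ln(1/\delta))$ matches (2) up to a further factor $\sqrt{\ln(1/\delta)}$.

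**Corollary 4.2 (Exponential separation).** *For every $m\ge1$ there is a class of $2m$ deterministic MDPs with the following properties. Suppose the behavior policy is promised to be optimal.*

- *Without privacy, one trajectory suffices to output an optimal policy.*
- *For any $\delta$, an $(\epsilon,\delta)$-DP algorithm with expected sub-optimality at most $1/4$ needs $n\ge\frac1{13}\min\{\sqrt m/\epsilon,\,1/\delta\}$. If $\delta=0$, it needs $n\ge m/(13\epsilon)$.*

*One can take $H=4$ and $A=2^m$, or $H=m+3$ and $A=2$.*

The first version is essentially a bandit with $2m$ candidate reward functions, so the obstruction also applies to value-based approximation. Its cause is that the true model does not tell the learner which good policy is covered. If a short list of comparators is given, the factor $E$ disappears.

**Proposition 4.3.** *Given a finite policy class $\Pi$ and $C\ge1$, there is an $\epsilon$-DP algorithm with the following guarantee under Assumption 2.1. With probability at least $1-\beta$, every $\pi\in\Pi$ with $C^\pi\le C$ satisfies*

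$$v^\pi-v^{\widehat\pi}=O\Big(\sqrt{\frac{C\iota}n}+\frac{CH(\iota+\ln|\Pi|)}{n\epsilon}\Big).$$

These results are proved in Appendices B and C.

## 5 Conclusion and future works

For general model classes, privacy remains a lower-order cost in offline RL. Its coefficient is governed by the product of $\log N$ and a power of the action entropy $H\log A$, with the latter capped at $N$.

Three questions remain open. The first is the exact power of $H$ under density-ratio concentrability. The second is whether an additive guarantee against all covered policies holds for Bellman-complete value classes. The third is computational: our algorithm is information-theoretic, and we do not know an efficient implementation.

## Appendix A: Proof of Theorem 3.1

### A.1 Proof sketch

We first show that Algorithm 1 is accurate on data that short lists cannot compress, and that sampled trajectories have this property. We then show that $\widehat{\mathcal M}$ contains $M^\star$ and has $\Phi^\mu$-radius $O(H\lambda/n)$. Finally, value errors are of order $\sqrt{\tau\mathbb V^\pi\Phi^\pi}+\Phi^\pi$. The choice $\tau H\lambda=\iota$ removes the privacy budget from the square root.

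### A.2 Proof of the privacy guarantee

Since $|t_{M,M'}|\le2H$, the loss $L_1$ has sensitivity at most $4H$. The loss $L_2$ and each $D(q_M)$ have sensitivity at most one.

In Algorithm 1, condition on all earlier draws. Then $\sigma_t$ is fixed, and $D'$ is the restriction of $D$ to a fixed set. One trajectory contributes $1$, $0$ or $-3$ to $u_t(J)$, so this score has sensitivity at most four. The score is bounded, so the sampling law is well defined. The loss $D'(Y_t)$ has sensitivity at most one.

Hence the output is a post-processing of $R$ adaptive $\epsilon_0$-DP steps. Lemmas D.1 and D.2 give the privacy claim.

### A.3 Proof of the sub-optimality bound

#### A.3.1 Utility analysis

For lists $J_1,\dots,J_T$, write

$$\theta=\sum_tg_{J_t},\qquad Z=\nu(2^\theta),\qquad \ell=\sum_t\ln\frac1{\omega(J_t)}.$$

Call $D$ *regular* if one can delete at most $\lambda_0$ points so that the remaining multiset $D^\circ$ satisfies, for all $J_1,\dots,J_T$,

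$$\sum_{z\in D^\circ}\ln\Big(1+\frac{2^{\theta(z)}}{WZ}\Big)\le\ell+\lambda_0.\tag{3}$$

The next lemma holds for any $\nu$, $\mathcal B$ and $W\ge1$, with $K,T,\beta_0,\lambda_0$ given by the formulas of Section 3.

**Lemma A.1.** *If $D$ is regular, then with probability at least $1-\beta/8$, every $B\in\mathcal B$ satisfies*

$$D(B)-(K+17)\lambda_0\le\widehat\sigma(B)\le6D(B)+2K\lambda_0.$$

*Proof.* **Step 1: the sampled list pays for its description.** Put $b=\epsilon_0/8$. The empty list has score zero, so the normalizing constant is at least $1/4$. A list with $bu_t(J)<\ln(1/\omega(J))-\ln(4/\beta_0)$ has unnormalized weight at most $\omega(J)\beta_0/4$. These lists have total probability at most $\beta_0$. Outside this event,

$$u_t(J_t)\ge8\ln\frac1{\omega(J_t)}-\lambda_0.\tag{4}$$

**Step 2: the sampled list is locally optimal.** Call $J$ improvable if appending one pair raises its score by more than $\lambda_0$. The extended list then has at least $(4|\mathcal B|)^{-2}e^{b\lambda_0}\ge1/\beta_0$ times the probability of $J$. Distinct lists have distinct extensions, so the improvable lists have total probability at most $\beta_0$.

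Appending $(B,+1)$ to $J_t$ changes its score by $D'(B\setminus Y_t)-\sigma_t(B\setminus Y_t)$. Appending $(B,-1)$ changes it by $\frac12\sigma_t(B\setminus Y_t)-3D'(B\setminus Y_t)$. So if $J_t$ is not improvable, then for all $B$,

$$D'(B\setminus Y_t)-\lambda_0\le\sigma_t(B\setminus Y_t)\le6D'(B\setminus Y_t)+2\lambda_0.\tag{5}$$

By Lemma D.1, the index chosen in a phase has loss within $\lambda_0$ of the minimum, except with probability $\beta_0$. All these events hold throughout the run with probability at least $1-3KT\beta_0=1-\beta/8$. Assume that they do.

**Step 3: each phase nearly halves the remaining data.** Fix a phase and let $m=|D'|$. The masses of the measures $\sigma_t$ telescope, so

$$\sum_tu_t(J_t)=2D'(\theta)-\sum_tD'(Y_t)-(Z-1).\tag{6}$$

Put $Z_+=\max\{Z,1\}$. At deleted points use $\theta\le T$. At the other points use $\theta\le\log(WZ_+)+\log(1+2^\theta/(WZ))$. The summands in (3) are nonnegative, so

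$$D'(\theta)\le T\lambda_0+m\log(WZ_+)+\tfrac32(\ell+\lambda_0).$$

Also $2m\log Z_+\le2m\log(2n)+Z$, because $\log x\le x$ and $m\le n$. Substituting these bounds and (4) into (6) gives

$$\sum_tD'(Y_t)\le2m\log(2nW)+3T\lambda_0+3\lambda_0+1-5\ell\le\frac{Tm}2+7T\lambda_0.$$

The next phase therefore starts with at most $m/2+8\lambda_0$ points. After $K$ phases, at most $1+16\lambda_0\le17\lambda_0$ points remain.

**Step 4.** Sum (5) over the indices chosen in the $K$ phases. The parts of the data removed in different phases are disjoint, and together they contain all but $17\lambda_0$ points. This gives the claim. ∎

On a finite domain $\mathcal Z$, with $\nu$ uniform and $W=n|\mathcal Z|$, the left side of (3) is at most one. Every dataset is then regular. So Lemma A.1 also gives a general pure-DP release of counting queries with constant relative error and polylogarithmic additive error.

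**Lemma A.2.** *With probability at least $1-\beta/2$, every $M\in\mathcal M$ satisfies*

$$D(q_M)-\lambda\le\widetilde q_M\le12D(q_M)+\lambda.$$

*Proof.* For a small class, this follows from the Laplace tail and a union bound. For a large class, we first show that $D$ is regular.

The likelihood ratio $p_{M'}/p_{M^\star}$ has mean at most one under the data law. It therefore exceeds $n$ with probability at most $1/n$. By Lemma D.3(b) and a union bound, $L_2(M^\star)\le2+\iota$ with probability $1-\beta/8$. By Lemma D.1, with a further failure probability $\beta/8$,

$$L_2(\widetilde M)\le2+\iota+2\iota/\epsilon_0\le\lambda_0.$$

Let $G_M=\{p_{M^\star}\le np_M\}$. Then at most $\lambda_0$ data points lie outside $G_{\widetilde M}$. Delete them.

Now fix candidate values of $\widehat M$ and $\widetilde M$, which determine $\mathcal B$ and $\nu$. Also fix $J_1,\dots,J_T$. A trajectory $z\in G_{\widetilde M}$ has probability at most $p_{M^\star}(z)\le nA^H\nu(z)$. Hence

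$$\mathbb E\prod_{z\in D}\Big(1+\mathbf 1\{z\in G_{\widetilde M}\}\frac{2^{\theta(z)}}{WZ}\Big)\le\Big(1+\frac{nA^H}{W}\Big)^n\le e.$$

Apply Markov's inequality with failure probability $\beta e^{-\ell}/(8N^2)$. These probabilities sum to $\beta/8$ over all pairs of models and all tuples of lists. Thus the left side of (3) is at most $\ell+2\iota+1\le\ell+\lambda_0$ for all choices at once, and $D$ is regular.

Finally, let $\bar q_M=\sum_{k=1}^K2^{-k}\mathbf 1_{B_{M,k}}$. Then $q_M-1/n\le\bar q_M\le2q_M$ and $\widetilde q_M=\widehat\sigma(\bar q_M)$. The coefficients $2^{-k}$ sum to less than one, so Lemma A.1 gives the claim. ∎

#### A.3.2 Validity of the confidence set

**Lemma A.3.** *Let $P,Q,Q'$ be distributions, let $|f|\le1$, and let $0<\eta\le1$. Then:*

*(a) $\tau\,(P+Q)(\psi_{P,Q}^2)\le\phi(P,Q)$.*

*(b) $|(P-Q)(f)|\le3\phi(P,Q)/\eta+4\eta\tau P(f^2)$.*

*(c) $\phi(P,Q')\le48\,[\phi(P,Q)+\phi(Q,Q')]$.*

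*Proof.* Work at one state, with masses $p,q$, and let $\varphi=|p-q||\psi|$ be its contribution to $\phi$. Part (a) follows from $\tau(p+q)|\psi|\le|p-q|$.

For (b), if $\eta|f|\le|\psi|$, then $|p-q||f|\le\varphi/\eta$. Otherwise $\psi$ is not clipped, and $|p-q|\le\tau(p+q)\eta|f|$. In both cases,

$$|p-q||f|\le\varphi/\eta+\eta\tau(p+q)f^2.$$

If $q>3p$, then $|\psi|\ge1/2$, so $q-p\le2\varphi$. Thus always $p+q\le4p+2\varphi$. Substitute this and sum over states.

For (c), take $f=\psi_{P,Q'}$ and write $\phi(P,Q')=(P-Q)(f)-(Q'-Q)(f)$. Apply (b) to both terms with $\eta=1/8$, and then apply (a). This gives $\phi(P,Q')\le24[\phi(P,Q)+\phi(Q,Q')]+\frac12\phi(P,Q')$. ∎

**Lemma A.4.** *For any $\tau,\epsilon_0\in(0,1]$, with probability at least $1-\beta/4$,*

$$n\,\Phi^\mu(\widehat M)\le32\iota/\tau+72H\iota/\epsilon_0.$$

*Proof.* Fix $M$. We have

$$t_{M,M^\star}=\tfrac12\sum_h\phi_h(M,M^\star)+\sum_h\big[P_h^{M^\star}(f_h)-f_h(s_{h+1})\big].$$

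The first term lies in $[0,H]$ and has mean $\Phi^\mu(M)/2$. The second is a sum of martingale differences, with variance at most $\Phi^\mu(M)/\tau$ by Lemma A.3(a). Hence $\mathbb E_\mu t_{M,M^\star}^2\le(H+2/\tau)\Phi^\mu(M)$.

Apply Lemma D.3(a), the inequality $\sqrt{2xy}\le x/4+2y$, and a union bound. With probability $1-\beta/8$, for all $M$,

$$D(t_{M,M^\star})\ge n\Phi^\mu(M)/4-\xi,\qquad\text{where }\xi=(5H+4/\tau)\iota.$$

Since $t_{M^\star,M}=-t_{M,M^\star}$, this gives $L_1(M^\star)\le\xi$. It also gives $L_1(M)\ge n\Phi^\mu(M)/4-\xi$ for every $M$. By Lemma D.1, $L_1(\widehat M)\le\xi+8H\iota/\epsilon_0$ except with probability $\beta/8$. Combining the last two bounds proves the lemma. ∎

Apply Lemma D.3(b) to all $N^2$ possible pairs $(M,\widehat M)$. With probability $1-\beta/8$, for all $M$,

$$D(q_M)\le2n\,\mathbb E_\mu q_M+2\iota,\qquad n\,\mathbb E_\mu q_M\le2D(q_M)+4\iota.\tag{7}$$

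With our parameters, Lemma A.4 gives $\Phi^\mu(\widehat M)\le104H\lambda/n$. Equivalently, $n\mathbb E_\mu q_{M^\star}\le52\lambda$. By (7) and Lemma A.2, $\widetilde q_{M^\star}\le12\cdot106\lambda+\lambda\le1300\lambda$. Hence $M^\star\in\widehat{\mathcal M}$.

Conversely, every $M\in\widehat{\mathcal M}$ has $D(q_M)\le1301\lambda$. By (7) and Lemma A.3(c),

$$\Phi^\mu(M)\le48\big[2H\,\mathbb E_\mu q_M+\Phi^\mu(\widehat M)\big]=O(H\lambda/n).\tag{8}$$

#### A.3.3 From model error to value error

**Lemma A.5.** *For every $M$, every $\pi$ and every $0<\eta\le1/32$,*

$$|v_M^\pi-v^\pi|\le6\Phi^\pi(M)/\eta+16\eta\tau\,\mathbb V^\pi.$$

*Proof.* Let $V_h^M$ and $V_h$ be the value functions of $\pi$ in $M$ and $M^\star$. Put $U_h=V_h^M-V_h$, so that $U_H=0$ and $U_0=v_M^\pi-v^\pi$. Write $P_h$ for the true kernel at $(s_h,a_h)$, and set

$$e_h=(P_h^M-P_h)(V_{h+1}^M),\qquad\mathcal E=\mathbb E_\pi\sum_{h=0}^{H-1}|e_h|.$$

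The Bellman equations give $U_h(s_h)=\mathbb E_{a_h\sim\pi}[e_h+P_hU_{h+1}]$. Therefore $|U_0|\le\mathcal E$.

Both $P_hU_{h+1}$ and $e_h+P_hU_{h+1}=P_h^MV_{h+1}^M-P_hV_{h+1}$ lie in $[-1,1]$. Shifting the index and using Jensen's inequality,

$$\mathbb E_\pi\sum_h\mathrm{Var}_{P_h}(U_{h+1})\le\mathbb E_\pi\sum_h\big[U_h^2-(P_hU_{h+1})^2\big]\le\mathbb E_\pi\sum_h\big[(e_h+P_hU_{h+1})^2-(P_hU_{h+1})^2\big]\le2\mathcal E.$$

By the law of total variance, $\mathbb E_\pi\sum_h\mathrm{Var}_{P_h}(V_{h+1})\le\mathbb V^\pi$. Hence $\mathbb E_\pi\sum_h\mathrm{Var}_{P_h}(V^M_{h+1})\le2\mathbb V^\pi+4\mathcal E$.

Now apply Lemma A.3(b) at each step with $f=V_{h+1}^M-P_hV_{h+1}^M$:

$$\mathcal E\le3\Phi^\pi(M)/\eta+4\eta\tau(2\mathbb V^\pi+4\mathcal E).$$

Since $16\eta\tau\le1/2$, rearranging proves the lemma. ∎

### A.4 Put everything together

Lemma A.2, Lemma A.4 and (7) hold together with probability at least $1-\beta$. Optimizing $\eta$ in Lemma A.5 gives

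$$|v_M^\pi-v^\pi|=O\Big(\sqrt{\tau\mathbb V^\pi\Phi^\pi(M)}+\Phi^\pi(M)\Big).$$

For $M\in\widehat{\mathcal M}$, (8) gives $\Phi^\pi(M)=O(C^\pi H\lambda/n)$. Since $\tau H\lambda=\iota$ and $\lambda=\widetilde O(\iota\Lambda)$, the second inequality in (1) follows. The first follows from $M^\star\in\widehat{\mathcal M}$, because

$$v^{\widehat\pi}\ge\min_{M\in\widehat{\mathcal M}}v_M^{\widehat\pi}\ge\min_{M\in\widehat{\mathcal M}}v_M^\pi.\qquad∎$$

## Appendix B: Proof of Theorem 4.1 and Corollary 4.2

### B.1 Proof sketch

The agent writes a word, and the environment checks one secret bit of it. All logged words pass the check. Any position where they all agree might be the secret one, so the learner must reproduce most such positions. Doing so lets an attacker trace the logged words.

### B.2 The hard instances

Fix $\kappa\in(0,1]$ and positive integers $m,k,S,L$ with $k\lfloor\log A\rfloor\ge m$ and $k+L+2\le H$. A model assigns a pair $(j_i,y_i)\in[m]\times\{\pm1\}$ to each block $i\in[S]$. There are $(2m)^S$ models. Let $\bot$ be an absorbing state with no reward. An episode runs as follows.

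1. With probability $1-\kappa$ it starts in $\bot$. Otherwise it starts in a uniformly random state $(i,l)\in[S]\times[L]$. One action *enters*, and all others lead to $\bot$.
2. In the next $k$ steps, the actions write a word $x\in\{\pm1\}^m$. The state records $(i,l)$ and the bits written so far. Surplus actions duplicate other actions.
3. There follow $L$ waiting steps. The word is tested at waiting step $l$, and at every waiting step if $l=1$. A test sends the episode to $\bot$ if $x_{j_i}\ne y_i$.
4. A surviving episode receives reward one and moves to $\bot$.

An instance also specifies vectors $p_i\in[-1,1]^m$ with $p_{i,j_i}=y_i$. The policy $\pi^\star$ always enters, and writes independent bits with mean vector $p_i$. It is optimal and has value $\kappa$. The policy $\mu$ enters only if $l=1$, and then with probability $2/C$. In all other respects it acts as $\pi^\star$ does. Where the choice of action is irrelevant, both use a fixed action.

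At each waiting step of block $i$, the tested mass is at most $2\kappa/(SL)$ under $\pi^\star$ and equals $2\kappa/(SLC)$ under $\mu$. The tested word has the same law under both policies, and models differ only at tests. Hence $C^{\pi^\star}\le C$. If $L=1$, the ratio of trajectory probabilities is at most $C$, so also $C_\infty^{\pi^\star}\le C$.

The expected number of logged trajectories that enter a given block is

$$\bar n=\frac{2n\kappa}{SLC}.$$

### B.3 The tracing argument

Let $\Lambda_m$ equal $m/\epsilon$ for pure DP, $\sqrt{m/\rho}$ for zCDP, and $\min\{\sqrt m/\epsilon,1/\delta\}$ for $(\epsilon,\delta)$-DP.

**Lemma B.1.** *If a private algorithm has expected sub-optimality at most $\kappa/4$ on all these instances, then $\bar n\ge\Lambda_m/13$.*

*Proof.* **Step 1: accuracy.** Every logged word passes its tests, so the data law depends only on $(p_i)_i$. We extend this law to arbitrary vectors $p_i\in[-1,1]^m$ by letting all tests pass. Privacy still applies to these datasets.

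Let $w_i\in[-1,1]^m$ be the mean of $x\mathbf 1\{\text{enter}\}$ when $\widehat\pi$ is run in block $i$. The word is written before any test, so $w_i$ is a function of $\widehat\pi$ alone. The success probability in block $i$ is at most $(1+y_iw_{i,j_i})/2$. So on every instance,

$$\frac1S\sum_i\mathbb E[y_iw_{i,j_i}]\ge\frac12.$$

Draw an instance at random, independently for each block. Draw the coordinates of $p_i$ independently from a prior specified below, draw $(j_i,y_i)$ uniformly, and overwrite $p_{i,j_i}$ by $y_i$. Some block $i$ has $\mathbb E[y_iw_{i,j_i}]\ge1/2$. Fix it, drop the index $i$, and keep the other blocks random.

Let $g_j(p)=\mathbb E[w_j]$ when this block has mean vector $p$. This is a polynomial in $p$. Write $p^{j\to y}$ for $p$ with coordinate $j$ set to $y$. With $p$ drawn from the product prior, we obtain

$$\sum_{j=1}^m\mathbb E_p\big[g_j(p^{j\to1})-g_j(p^{j\to-1})\big]\ge m.\tag{9}$$

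From now on, the data of this block are generated from $p$ without overwriting. Let $I$ index the trajectories that enter the block, and let $x^t$, for $t\in I$, be their words. The set $I$ is independent of $p$, and $\mathbb E|I|=\bar n$.

**Step 2: pure DP.** Use the uniform prior on $\{\pm1\}$. Then (9) says $\mathbb E\langle w,p\rangle\ge m/2$. Let $w^0$ be the output after all words $x^t$ are replaced by the all-ones word. It is independent of $p$. Group privacy and Hoeffding's lemma give

$$\mathbb E\exp\big(\tfrac12\langle w,p\rangle-\epsilon|I|\big)\le\mathbb E\exp\big(\tfrac12\langle w^0,p\rangle\big)\le e^{m/8}.$$

By Jensen's inequality, $m/4-\epsilon\bar n\le m/8$. Thus $\bar n\ge m/(8\epsilon)$.

**Step 3: approximate DP and zCDP.** Use the arcsine prior, with density $c_0(1-p_j^2)^{-1/2}$ on $(-1,1)$. Its normalizing constant satisfies $c_0>0.31$. Put $X_j^t=(x_j^t-p_j)/\sqrt{1-p_j^2}$. Differentiating the law of the words gives

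$$\mathbb E\Big[w_j\sum_{t\in I}X_j^t\,\Big|\,p\Big]=\sqrt{1-p_j^2}\;\partial_jg_j(p).$$

Integrate over $p$ and sum over $j$. The square root cancels against the density, so (9) gives

$$\mathbb E\sum_{t\in I}\langle w,X^t\rangle\ge c_0m.\tag{10}$$

Condition on $p$, on $I$, and on the trajectories outside $I$. For $t\in I$, let $w'$ be the output when $x^t$ is replaced by an independent copy. The coordinates of $X^t$ are independent of each other and of $w'$, with mean zero and variance one. Hence

$$\mathbb E\langle w',X^t\rangle=0,\qquad\mathbb E\langle w',X^t\rangle^2\le m,\qquad\mathbb E\|X^t\|_1\le m.$$

Condition further on both datasets, apply Lemma D.4 to $f=\langle\cdot,X^t\rangle$, and average. This bounds $\mathbb E\langle w,X^t\rangle$ by $2\epsilon\sqrt m+2\delta m$ under approximate DP, and by $\sqrt{7\rho m}$ under zCDP. Both bounds are at most $4m/\Lambda_m$. Then (10) gives $\bar n\ge c_0\Lambda_m/4\ge\Lambda_m/13$. ∎

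### B.4 Put everything together

**The privacy term.** Take

$$k=L=\lfloor H/4\rfloor,\qquad m=\min\{k\lfloor\log A\rfloor,\lfloor N/2\rfloor\},\qquad S=\Big\lfloor\frac{\log N}{\log(2m)}\Big\rfloor.$$

There are at most $N$ models, $E/16\le m\le E$, and $S\ge\log N/(2\log(2E))$. Set $\kappa=\min\{1,SLC\Lambda_m/(28n)\}$. Then $\bar n\le\Lambda_m/14$. By Lemma B.1, some instance has expected sub-optimality greater than $\kappa/4$.

If $\Lambda_m=1/\delta\ge n$, then $\kappa\ge1/14$. In all other cases $\Lambda_m\ge\Lambda/16$. This gives the privacy term in (2), truncated at one. Taking $L=1$ instead gives the version for $C_\infty^{\pi^\star}$.

**The statistical term.** This part is standard (compare [21]). Use $S'=\lfloor\log N\rfloor$ equally likely initial states, and index the models by $y\in\{\pm1\}^{S'}$. In state $i$, one action leads to reward one with probability $\frac12+y_i\Delta$, where $\Delta=\frac18\min\{1,\sqrt{S'C/n}\}$. Every other action does so with probability $\frac12$. The behavior policy takes the first action with probability $1/C$ and a fixed other action otherwise. Some optimal policy then has $C_\infty^{\pi^\star}\le C$.

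Flipping $y_i$ changes the data law by at most $16n\Delta^2/(S'C)\le1/4$ in KL divergence. By Pinsker's inequality, the change in total variation is less than $1/2$. For uniform $y$, any algorithm therefore errs in each state with probability at least $1/4$. Its expected sub-optimality is at least $\Delta/4$.

Choosing the class with the larger of the two bounds proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** Take $S=L=1$, $\kappa=1$ and $C=2$, with $k=1$ or $k=m$. Then $\mu=\pi^\star$ and $\bar n=n$, so Lemma B.1 gives the lower bounds. Without privacy, replaying the actions of one logged trajectory is optimal. ∎

## Appendix C: Proof of Proposition 4.3

Run step 1 of Algorithm 2 with $\epsilon_0=\epsilon/2$ and $\tau=\min\{1,\sqrt{C\iota/n}\}$. Define

$$F(\pi)=\min_{M\in\mathcal M}\Big[v_M^\pi+\frac{192^2\,CH}nD(q_M)\Big],\qquad\xi=\tau+C\,\Phi^\mu(\widehat M)+\frac{CH\iota}n.$$

Select $\widehat\pi\in\Pi$ by the $(\epsilon/2)$-DP exponential mechanism with loss $-F$, whose sensitivity is at most $192^2CH/n$. The whole procedure is $\epsilon$-DP.

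Assume the events of Lemma A.4 and (7). Then $\xi=O(\sqrt{C\iota/n}+CH\iota/(n\epsilon))$. Taking $M=M^\star$ shows that $F(\pi)\le v^\pi+O(\xi)$ for every $\pi$.

Now suppose $C^\pi\le C$. Apply Lemma A.5 with $\eta=1/32$, then Lemma A.3(c) and (7). For every $M$,

$$v^\pi-v_M^\pi\le192\,C\,\Phi^\mu(M)+\tau\le\frac{192^2\,CH}nD(q_M)+O(\xi).$$

Thus $F(\pi)\ge v^\pi-O(\xi)$. By Lemma D.1, the selection loses a further $O(CH(\iota+\ln|\Pi|)/(n\epsilon))$, except with probability $\beta/8$. ∎

## Appendix D: Assisting technical lemmas

**Lemma D.1 (Exponential and Laplace mechanisms [18, 20]).** *Let a loss $L$ have sensitivity at most $\Delta$. Sampling with probability proportional to a data-independent weight times $\exp(-\epsilon_0L/(2\Delta))$ is $\epsilon_0$-DP. With $k$ equally weighted candidates, the selected loss is within $(2\Delta/\epsilon_0)\ln(k/\beta')$ of the minimum with probability at least $1-\beta'$. Adding $\mathrm{Lap}(1/\epsilon_0)$ noise to a statistic of sensitivity one is also $\epsilon_0$-DP.*

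**Lemma D.2 (Composition [18, 19]).** *An adaptive composition of $R$ steps, each $\epsilon_0$-DP, is both $R\epsilon_0$-DP and $(R\epsilon_0^2/2)$-zCDP. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

**Lemma D.3 (Bernstein and Chernoff).** *Let $X_1,\dots,X_n$ be independent copies of $X$, with sum $\Sigma$. Each inequality below holds with probability at least $1-e^{-x}$.*

*(a) If $|X-\mathbb EX|\le b$, then $\Sigma\ge n\mathbb EX-\sqrt{2nx\,\mathbb EX^2}-2bx/3$.*

*(b) If $0\le X\le1$, then $\Sigma\le2n\mathbb EX+x$, and $n\mathbb EX\le2\Sigma+2x$.*

**Lemma D.4.** *Let $Q,Q'$ be the output laws on neighboring datasets, and let $|f|\le b$. Then $Q(f)-Q'(f)$ is at most $2\epsilon\,Q'(|f|)+2\delta b$ under $(\epsilon,\delta)$-DP, and at most $\sqrt{7\rho\,Q'(f^2)}$ under $\rho$-zCDP.*

*Proof.* Integrating the DP inequality over level sets gives $Q(f_+)\le e^\epsilon Q'(f_+)+\delta b$ and $Q(f_-)\ge e^{-\epsilon}Q'(f_-)-\delta b$. Subtract, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$. Under zCDP, $\chi^2(Q\|Q')\le e^{2\rho}-1\le7\rho$, and the claim follows from the Cauchy–Schwarz inequality. ∎
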